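# Surrogate Maximum Likelihood for Racial Disparity with Many Small Cells: Heuristic Limits and an $n^{3/4}$ Threshold for Interior Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher, Lesnik and Schäfer distinguish heuristic estimators of racial disparity, such as Weighting and maximum a posteriori classification (MAP), from a principled surrogate maximum likelihood estimator (MLE) [FLS25]. We ask what becomes of this distinction when $n$ applicants are divided into $K$ cells, either census tracts or bins of a continuous price. Race probabilities are assumed calibrated, and the proxies exogenous given race (and tract, in the tract model).

With one applicant per cell the MLE is exactly a heuristic: Weighting for tracts, and MAP under a rescaled prior for prices. For larger cells we consider full-rank proxies with either equal-sized tracts and uniformly interior approval rates, or equal-width bins and price densities bounded above and below. As $n/K\to\infty$ the leading bias is of order $(K/n)^2$, and we find its coefficient in closed form. The uncorrected MLE therefore keeps its centered normal limit whenever $K=o(n^{3/4})$. For prices it is then semiparametrically efficient if $K\to\infty$, with no smoothness condition. The exponent $3/4$ cannot be raised in either model. An example shows that every smaller positive exponent occurs when tract approval rates may approach one.

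## Introduction

Lenders in the United States are examined for racial disparities even on products for which they may not record race. Examiners substitute race probabilities, usually computed from surname and address by Bayesian Improved Surname Geocoding (BISG) [E+09]. The probabilities can be used as weights, or converted to labels as in Zhang's MAP rule [Z18]. Chen et al. showed that weighting and thresholding are generally inconsistent [C+19], and recent work measures the distortion caused by hard labels in regression audits [XHH26, K26].

McCartan et al. obtained consistency by treating surname as an instrument in their Bayesian method BIRDiE [M+24]. Fisher, Lesnik and Schäfer gave frequentist counterparts, including an MLE [FLS25]. They point to two extensions: post-stratification when geography affects approval directly, and continuous outcomes such as price. Both extensions cut the likelihood into cells, while the theory in both papers holds the number of parameters fixed. How many cells can the surrogate likelihood bear, and what does the MLE become when there are too many?

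One endpoint is partly understood from genetics, where mixtures with known proportions also arise. Ma and Wang showed that the unbinned nonparametric MLE is inconsistent. For finitely supported proportions they constructed an efficient estimator from estimating equations [MW12]. Such estimates need not be distribution functions, which motivated the binomial likelihood of Qin et al. [Q+14]. Yu, Li and Qin used a smoothed likelihood to estimate the densities [YLQ19]. We know of no result that locates the amount of binning at which the ordinary MLE starts to fail.

The general theory of incidental parameters [NS48] predicts a bias of order $1/m$ with $m=n/K$ observations per cell, and hence failure at $K\asymp n^{1/2}$. Reaching $n^{3/4}$ ordinarily takes a correction [LLW03, S03, HN04]. It is also classical that the $1/m$ term vanishes under an identity link and in mixture coordinates [CM91, A85], and this fact is our starting point. It does not show whether the next term survives. Nor does it cover price bins, which are tied together by one normalization constraint per race.

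We first identify the one-applicant MLEs with the two heuristics (Claim 1). We then reduce the $1/m^2$ bias of a bounded linear likelihood to a single expectation (Claim 2), where general expansions to this order are long [SB77]. Under full-rank and interior-parameter assumptions, this gives the limit theory for every rate at which $m\to\infty$ (Claims 3 and 4). Claims 5 and 6 show that the threshold $n^{3/4}$ is attained, and classify the exceptional proxies for identical tracts and for two-race prices. Claim 7 shows that the interior assumption cannot be dropped.

## Notation

| Symbol | Meaning |
|---|---|
| $R_i\in\{1,\dots,k\}$ | Unobserved race, with $k\ge2$ fixed |
| $S_i,\ G_i,\ Z_i$ | Surname, tract, and the set of race predictors |
| $\phi_i,\ \Phi$ | Race probability vector, and the matrix with these rows |
| $Y_i$ | Approval indicator or price |
| $K,\ m=n/K$ | Number of cells and average cell size |
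| $\mathbf 1,\ I$ | Vector of ones and identity matrix |

A bar denotes a sample mean, taken within tract $g$ if it carries that subscript. The constant $C$ may change from line to line.

## Heuristic and Principled Estimators

**H1. Weighting.** This estimator is $\hat\beta^{\rm WA}_r=\sum_i\phi_{ir}Y_i/\sum_i\phi_{ir}$.

**H2. MAP.** Each applicant is assigned to a most probable race, and outcomes are tabulated by assigned race. We allow ties to be split fractionally.

**P1. Tract MLE.** In each tract $g$, let $\hat\beta_g$ maximize
$$\sum_{i:G_i=g}\bigl[Y_i\log\phi_i^\top\theta+(1-Y_i)\log(1-\phi_i^\top\theta)\bigr]$$
over $\theta\in[0,1]^k$. The post-stratified estimate is
$$\hat\beta_r=\sum_i\phi_{ir}\hat\beta_{G_ir}\Big/\sum_i\phi_{ir}.$$

**P2. Binned MLE.** Let $j(i)$ be the bin containing $Y_i$. Let $\hat\theta_1,\dots,\hat\theta_K\in[0,\infty)^k$ maximize $\sum_i\log\phi_i^\top\theta_{j(i)}$ subject to $\sum_j\theta_j=\mathbf 1$. The vector of race-conditional distribution functions is estimated by the cumulative sums $\hat F$. The *unbinned* MLE gives each observed price its own cell.

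The cell estimates in P1 and P2 are also the posterior modes, under uniform priors, of the saturated and completely pooled BIRDiE models. Maximizers are chosen measurably, and in P1 the choice uses only the data of that tract.

## Data-Generating Process

**Tract model.** There are $K$ tracts with $m$ applicants each. In tract $g$, the vector $\phi$ has law $P_g$ and mean $\pi_g$, and the race-conditional approval rates are $\beta_g$. These may change with $n$. With $\pi=K^{-1}\sum_g\pi_g$, the target is
$$\beta_r=\frac1{K\pi_r}\sum_g\pi_{gr}\beta_{gr}.$$

**Price model.** The vector $\phi$ has a fixed law $P$ with mean $\pi$. The target is the fixed vector $F=(F_1,\dots,F_k)^\top$ of continuous race-conditional distribution functions. When prices are binned, they lie in $[0,1]$ and the bins have equal width.

## Assumptions

Fix a constant $c>0$.

- **(ACC)** $\phi_{ir}=\mathbb P(R_i=r\mid Z_i)$. In the tract model, $Z_i=(S_i,G_i)$.
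- **(CI)** In the tract model, $Y\perp S\mid R,G$. In the price model, $Y\perp Z\mid R$.
- **(REG)** Applicants are independent. They are identically distributed within each tract, or throughout the price sample.
- **(ID)** The smallest eigenvalue of $\mathbb E[\phi\phi^\top]$ is at least $c$ under every $P_g$, or under $P$.
- **(INT)** In the tract model, $\beta_g\in[c,1-c]^k$. In the price model, $F$ has a density vector $f$ on $[0,1]$ with $c\le f_r\le1/c$.

The first four assumptions are in force throughout, and (INT) is invoked where it is needed. By (ACC) and (CI), the approval probability given $\phi$ in tract $g$ is $\phi^\top\beta_g$. Likewise, the distribution function of price given $\phi$ is $\phi^\top F$.

## Proof that the Smallest Cells Yield the Heuristics

**Claim 1.**

(a) With one applicant per tract, the tract MLE equals the Weighting estimator.

(b) Suppose no column of $\Phi$ is zero. Every unbinned MLE has the form
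$$\hat F_r(t)=\sum_i\tilde t_{ir}1\{Y_i\le t\}\Big/\sum_i\tilde t_{ir}.$$
Here $\tilde t$ is a MAP assignment under the prior proportional to $\pi_r/\lambda_r$, and $\lambda_r$ is the share of applicants that $\tilde t$ assigns to race $r$. Suppose further that the maximizer is chosen as a function of $\Phi$, the $F_r$ are linearly independent, and $\mathbb E\max_r\phi_r<1$. Then $\hat F$ is inconsistent.

(c) Fix $m$, let all tracts share $P$ and $\beta$, and suppose $\mathbb P(0<\phi_r<1)>0$. Replace $\hat\beta_g$ in P1 by any fixed $[0,1]^k$-valued function of the tract's data. As $K\to\infty$, the estimate $\hat\beta_r$ is inconsistent for almost every $\beta$.

The inconsistency of the unbinned MLE is due to [MW12]. Our identification of it with MAP uses the optimality conditions of the Eisenberg–Gale program [EG59], which is the same optimization problem.

**Proof.**

*Step 1 (tracts).* A single approval makes the likelihood $\phi_i^\top\theta$, and a single denial makes it $1-\phi_i^\top\theta$. In either case a maximizer has $\theta_r=Y_i$ whenever $\phi_{ir}>0$. This proves (a).

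*Step 2 (prices).* The Kuhn–Tucker conditions give multipliers $n\lambda_r>0$ such that
$$\phi_{ir}/\lambda_r\le n\,\phi_i^\top\hat\theta_i,\qquad\text{with equality if }\hat\theta_{ir}>0.\tag{1}$$
Put $\tilde t_{ir}=n\lambda_r\hat\theta_{ir}=\phi_{ir}\hat\theta_{ir}/\phi_i^\top\hat\theta_i$. Each row of $\tilde t$ sums to one, and column $r$ sums to $n\lambda_r$. By (1), row $i$ is supported on the maximizers of $\phi_{ir}/\lambda_r$. This ratio is proportional to the posterior under the rescaled prior, which gives the stated form.

Averaging (1) over $i$ gives $\bar\phi_r/\lambda_r\le k$, so $\hat\theta_{ir}\le k/(n\bar\phi_r)$. Conditioning on $\Phi$ now yields $\hat F(t)=\hat MF(t)+O_p(n^{-1/2})$, where $\hat M_{rs}=\sum_i\hat\theta_{ir}\phi_{is}$. By linear independence, consistency would force $\hat M\to I$ in probability. This is impossible, because $\sum_r\lambda_r=1$ and
$$\sum_r\lambda_r\hat M_{rr}\le\frac1n\sum_i\max_r\phi_{ir}\to\mathbb E\max_r\phi_r<1.$$

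*Step 3 (fixed tract size).* The limit in (c) is $\mathbb E[\bar\phi_{gr}\hat\beta_{gr}]/\pi_r$, a polynomial in $\beta$. If it equals $\beta_r$ on a set of positive measure, it does so on all of $[0,1]^k$. Set the other rates to $1/2$, and consider the event that $0<\phi_{ir}<1$ throughout the tract. On this event every approval pattern has positive conditional probability, both at $\beta_r=0$ and at $\beta_r=1$. The first value forces $\hat\beta_{gr}=0$ there and the second forces $\hat\beta_{gr}=1$, a contradiction. $\square$

## Proof of the Second-Order Bias Formula

Let $x$ be a bounded random vector in $\mathbb R^d$ with mean zero and covariance $I$. Define the symmetric matrices
$$T(v)=\mathbb E[xx^\top(x^\top v)],\qquad Q(x)=xx^\top-I-T(x).$$
Thus $Q(x)$ is the residual from regressing $xx^\top$ on $1$ and $x$. Its entries have mean zero and are uncorrelated with $x$. When $d=1$, $\mathbb EQ^2$ is Efron's squared curvature [E75] for the likelihood below.

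**Claim 2.** Let $x_1,\dots,x_m$ be independent copies of $x$, with $|x|\le1/\rho$. Let $\mathcal D$ be a compact convex set lying between the balls of radii $\rho$ and $1/\rho$ about zero. Assume $1+x^\top\delta\ge0$ on $\mathcal D$, and let $\hat\delta$ maximize $\sum_i\log(1+x_i^\top\delta)$ over $\mathcal D$. For all $m\ge1$, with constants depending only on $d$ and $\rho$:

(i) $\mathbb E|\hat\delta-\bar x|^2=O(m^{-2})$ and $\mathbb P(\sqrt m|\hat\delta|>v)\le Ce^{-v^2/C}$.

(ii) The bias is
$$\mathbb E\hat\delta=-m^{-2}\,\mathbb E[Q(x)^2x]+O(m^{-5/2}).$$

(iii) If the pairs $(x_i,h_i)$ are i.i.d. with $|h|\le1$, $\mathbb Eh=0$ and $\mathbb E[hx]=0$, then $\mathbb E[\bar h\hat\delta]=O(m^{-5/2})$.

**Proof.**

*Step 1 (localization).* Let $\varepsilon$ be the largest absolute difference between a sample moment of $x$ of degree at most five and its expectation. Hoeffding's inequality gives $\mathbb P(\sqrt m\,\varepsilon>v)\le Ce^{-v^2/C}$.

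Suppose $\varepsilon\le\varepsilon_0$, a small constant. We have $\log(1+v)\le v-v^2/4$ for $|v|\le1/2$. The average log-likelihood is therefore at most $|\bar x||\delta|-|\delta|^2/8$ for $|\delta|\le\rho/2$. By concavity it is negative whenever $|\delta|>8|\bar x|$. Hence $\hat\delta$ is interior and $|\hat\delta|\le8|\bar x|$.

When $\varepsilon>\varepsilon_0$, every bound $O(\varepsilon^j)$ below holds trivially, because the quantities involved are bounded.

*Step 2 (an exact identity).* Let $\varepsilon\le\varepsilon_0$. As in empirical likelihood [O90], put $\omega_i=1/\{m(1+x_i^\top\hat\delta)\}$. The score equation is $\sum\omega_ix_i=0$, which implies $\sum\omega_i=1$. Since $T$ is linear,
$$\bar x=\sum_i\omega_i(1+x_i^\top\hat\delta)x_i=\Bigl(I+\sum_i\omega_iQ(x_i)\Bigr)\hat\delta.\tag{2}$$

*Step 3 (expansion).* Let $H_j[v_1,\dots,v_j]=\mathbb E[Q(x)\prod_l x^\top v_l]$, and let $\tilde H_j$ be its sample version minus $H_j$. Note that $H_1=0$. Expanding $\omega_i$ in (2) gives
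$$\hat\delta=\bar x-\bigl\{\bar Q-\tilde H_1[\hat\delta]+(H_2+\tilde H_2)[\hat\delta,\hat\delta]-H_3[\hat\delta,\hat\delta,\hat\delta]\bigr\}\hat\delta+O(\varepsilon^5).$$
Repeated substitution yields $\hat\delta=\bar x+\delta_2+\delta_3+\delta_4+O(\varepsilon^5)$, where
$$\begin{aligned}
\delta_2&=-\bar Q\bar x,\\
\delta_3&=\bar Q^2\bar x+\tilde H_1[\bar x]\bar x-H_2[\bar x,\bar x]\bar x,\\
\delta_4&=-\bar Q\delta_3+\tilde H_1[\delta_2]\bar x+\tilde H_1[\bar x]\delta_2-2H_2[\bar x,\delta_2]\bar x-H_2[\bar x,\bar x]\delta_2\\
&\quad-\tilde H_2[\bar x,\bar x]\bar x+H_3[\bar x,\bar x,\bar x]\bar x.
\end{aligned}$$
Each $\delta_j$ is $O(\varepsilon^j)$, so (i) follows.

*Step 4 (expectations).* Appendix A shows that
$$\mathbb E\delta_2=0,\qquad \mathbb E\delta_3=2m^{-2}\mathbb E[Q^2x],\qquad \mathbb E\delta_4=-3m^{-2}\mathbb E[Q^2x]+O(m^{-3}).$$
It also shows that $\mathbb E[\bar h(\bar x+\delta_2+\delta_3)]=O(m^{-3})$. Both $\mathbb E\varepsilon^5$ and $\mathbb E[|\bar h|\varepsilon^4]$ are $O(m^{-5/2})$, which proves (ii) and (iii). $\square$

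## Properties of the Estimators with Many Cells

### Tract MLE

For an applicant in tract $g$, define
$$\mu_i=\phi_i^\top\beta_g,\qquad s_i=\frac{\phi_i(Y_i-\mu_i)}{\mu_i(1-\mu_i)},\qquad \mathcal I_g=\mathbb E_g[ss^\top],\qquad x_i=\mathcal I_g^{-1/2}s_i.$$
The bias coefficients are
$$b_g=-\mathcal I_g^{-1/2}\,\mathbb E_g[Q(x)^2x],\qquad B_{nr}=\frac1{K\pi_r}\sum_g\pi_{gr}b_{gr}.$$
The influence function is the same as for fixed $K$:
$$\psi_{ir}=\frac{\pi_{gr}(\mathcal I_g^{-1}s_i)_r+(\phi_{ir}-\pi_{gr})(\beta_{gr}-\beta_r)}{\pi_r},\qquad\sigma_{nr}^2=\frac1n\sum_i\mathbb E\psi_{ir}^2.$$

**Claim 3.** Under (INT), if $m\to\infty$, then
$$\hat\beta_r-\beta_r=\bar\psi_r+B_{nr}m^{-2}+o_p(n^{-1/2}+m^{-2}).\tag{3}$$
Consequently $\sqrt n(\hat\beta_r-\beta_r)/\sigma_{nr}\xrightarrow{d}N(0,1)$ if $K=o(n^{3/4})$. If $|B_{nr}|$ is bounded away from zero, this condition on $K$ is also necessary.

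**Proof.**

*Step 1 (linear likelihood).* The likelihood ratio of $\theta$ to $\beta_g$ for applicant $i$ is exactly $1+s_i^\top(\theta-\beta_g)$. Claim 2 applies with $\delta=\mathcal I_g^{1/2}(\theta-\beta_g)$. By (ID) and (INT), one value of $\rho$ serves for all tracts. Since $\mathbb E[s\mid\phi]=0$, part (iii) applies to $h_i=\phi_{ir}-\pi_{gr}$. Thus the remainders
$$\Delta_g=\bar\phi_{gr}(\hat\beta_{gr}-\beta_{gr})-\pi_{gr}(\mathcal I_g^{-1}\bar s_g)_r$$
satisfy $\mathbb E\Delta_g=\pi_{gr}b_{gr}m^{-2}+O(m^{-5/2})$ and $\mathbb E\Delta_g^2=O(m^{-2})$.

*Step 2 (aggregation).* The $\Delta_g$ are independent, so their average has variance $O(1/(nm))$. Because $\sum_g\pi_{gr}(\beta_{gr}-\beta_r)=0$,
$$\bar\phi_r(\hat\beta_r-\beta_r)=\pi_r\bar\psi_r+K^{-1}\sum_g\Delta_g.$$
Since $\bar\phi_r/\pi_r\to1$ in probability, (3) follows.

*Step 3 (limit law).* The $\psi_{ir}$ are independent, centered and bounded. Their two summands are uncorrelated, and $\pi_{gr}\ge\mathbb E_g\phi_r^2\ge c$, so $\sigma_{nr}$ is bounded away from zero. Lindeberg's theorem therefore applies. The last two assertions follow from $\sqrt n\,m^{-2}=K^2/n^{3/2}$. $\square$

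*Note on a remedy:* When the $P_g$ are known, the standard split-sample scoring step [S86] removes the threshold. Split each tract in half. Compute the MLE on one half and project it onto $[c,1-c]^k$, obtaining $\theta$. On the other half, average $\theta+\mathcal I_g(\theta)^{-1}s_i(\theta)$, with the score and information evaluated at $\theta$. Then exchange the halves and pool the two results.

Because $\mathbb E_gs(\theta)=\mathcal I_g(\theta)(\beta_g-\theta)$, this estimate is exactly unbiased. It differs from $\beta_g+\mathcal I_g^{-1}\bar s_g$ by a centered term of variance $O(m^{-2})$. After weighting by $\pi_{gr}/(K\pi_r)$, these terms total $o_p(n^{-1/2})$ whenever $m\to\infty$.

### Binned MLE

For a positive vector $u$ with $\pi^\top u=1$, define the law $P_u(d\phi)=\phi^\top u\,P(d\phi)$. Put $w=\phi/\phi^\top u$ and $J(u)=\mathbb E_u[ww^\top]$. Then
$$u^\top w=1,\qquad \mathbb E_uw=\pi,\qquad J(u)u=\pi.$$
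Choose a $k\times(k-1)$ matrix $L$ with $L^\top\pi=0$ and $L^\top J(u)L=I$. The columns of $L$ together with $u$ form a $J(u)$-orthonormal basis, so
$$LL^\top=J(u)^{-1}-uu^\top.\tag{4}$$
Under $P_u$, the vector $x=L^\top w$ has mean zero and covariance $I$. Define
$$b(u)=-L\,\mathbb E_u[Q(x)^2x].$$
This vector does not depend on the choice of $L$. It is real-analytic in $u$ and satisfies $\pi^\top b(u)=0$.

Let $p(y)=\pi^\top f(y)$, $u(y)=f(y)/p(y)$ and $V(y)=p(y)J(u(y))^{-1}$. Put
$$W(t)=\int_0^tV(y)\,dy,\qquad A(t)=W(t)W(1)^{-1},\qquad D(t)=\int_0^t\frac{b(u(y))}{p(y)}\,dy.$$
The influence function and the bias coefficient are
$$\psi_t=\bigl(1\{Y\le t\}I-A(t)\bigr)\frac{V(Y)\phi}{\phi^\top f(Y)},\qquad B(t)=D(t)-A(t)D(1).$$

**Claim 4.** Assume (INT), $K\to\infty$ and $m\to\infty$. Fix $t\in(0,1)$, and let $t_K=\lfloor tK\rfloor/K$ be the last bin edge not exceeding $t$. Then
$$\hat F(t_K)-F(t_K)=\bar\psi_t+B(t)m^{-2}+o_p(n^{-1/2}+m^{-2}),\tag{5}$$
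and $\psi_t$ is the efficient influence function for $F(t)$. Consequently
$$\sqrt n\{\hat F(t_K)-F(t_K)\}\xrightarrow{d}N(0,\mathbb E\psi_t\psi_t^\top)$$
if $K=o(n^{3/4})$. If $B(t)\ne0$, this condition on $K$ is also necessary.

**Proof.** Write $r_n=n^{-1/2}+m^{-2}$. Let $N_j$ be the count in bin $j$, and put $p_j=\int_{\text{bin }j}p$ and $u_j=p_j^{-1}\int_{\text{bin }j}f$. By (INT), $np_j\asymp m$, and the $u_j$ lie in a fixed compact set of positive vectors. Given the bin labels, the $\phi_i$ are independent, with law $P_{u_j}$ in bin $j$.

*Step 1 (decoupling the bins).* For a positive vector $\lambda$ and a nonempty bin, let $\hat u_j(\lambda)$ maximize
$$N_j^{-1}\sum_{i:j(i)=j}\log\phi_i^\top u-\lambda^\top u\quad\text{over }u\ge0.\tag{6}$$
Optimizing over the scale of $u$ shows that $\lambda^\top\hat u_j(\lambda)=1$. Summing over nonempty bins, put
$$\Gamma_t(\lambda)=\sum_{j\le tK}\frac{N_j}n\hat u_j(\lambda).$$
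With probability tending to one, no column of $\Phi$ is zero. The Kuhn–Tucker conditions then give a positive $\hat\lambda$, and a choice of maximizers, with $\hat F(t_K)=\Gamma_t(\hat\lambda)$ and $\Gamma_1(\hat\lambda)=\mathbf 1$.

*Step 2 (the true multiplier).* At $\lambda=\pi$ the maximizer has the form $u_j+L\delta$. Up to a constant, (6) becomes the average of $\log(1+x_i^\top\delta)$. Apply Claim 2 and (4) conditionally on the bin labels. The variables
$$\frac{N_j}n\bigl\{\hat u_j(\pi)-J(u_j)^{-1}\bar w_j\bigr\},$$
where $\bar w_j$ is the bin average of $\phi_i/\phi_i^\top u_j$, are conditionally independent. Their means are $b(u_j)/(nN_j)+O(n^{-1}N_j^{-3/2})$. Their variances are $O(n^{-2})$, and these sum to $O(K/n^2)=o(1/n)$.

The binomial variance formula and Chernoff's bound give
$$\mathbb E\Bigl|\frac{1\{N_j\ge1\}}{N_j}-\frac1{np_j}\Bigr|+\mathbb E\frac{1\{N_j\ge1\}}{N_j^{3/2}}=O(m^{-3/2}).$$
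The conditional means therefore sum to
$$m^{-2}\,\frac1K\sum_{j\le tK}\frac{b(u_j)}{Kp_j}+O_p(m^{-5/2}).$$

By the Lebesgue differentiation theorem, the step functions with values $u_j$ and $Kp_j$ converge boundedly and almost everywhere to $u$ and $p$. The last display is thus $m^{-2}\{D(t)+o_p(1)\}$. For the same reason, $1\{Y\le t_K\}J(u_j)^{-1}w$, whose mean is $F(t_K)$, converges in $L^2$ to $1\{Y\le t\}V(Y)\phi/\phi^\top f(Y)$. Hence, for the given $t$ and also for $t=1$,
$$\Gamma_t(\pi)-F(t_K)=\frac1n\sum_i\Bigl[1\{Y_i\le t\}\frac{V(Y_i)\phi_i}{\phi_i^\top f(Y_i)}-F(t)\Bigr]+\frac{D(t)}{m^2}+o_p(r_n).\tag{7}$$

*Step 3 (nearby multipliers).* Let $\varepsilon_j$ be the quantity $\varepsilon$ of Claim 2 for bin $j$. Call the bin good if $\varepsilon_j$ is below a small constant. Since $w$ is an affine function of $x$, the gradient of (6) at $u_j$ is $\pi-\lambda+O(\varepsilon_j)$. The Hessian at a nearby point $u$ is $-J(u_j)+O(\varepsilon_j+|u-u_j|)$.

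Take $\lambda$ in a small fixed neighborhood of $\pi$. In a good bin, concavity shows that the maximizer is unique, interior, and within $O(\varepsilon_j+|\lambda-\pi|)$ of $u_j$. Subtracting the first-order conditions gives
$$\hat u_j(\lambda)-\hat u_j(\pi)=-\bigl\{J(u_j)^{-1}+O(\varepsilon_j+|\lambda-\pi|)\bigr\}(\lambda-\pi).$$

In the other bins the maximizers are bounded, because $\lambda^\top\hat u_j=1$. The expected share of applicants in those bins is at most $C\sum_j\mathbb E[N_je^{-N_j/C}]/n=O(e^{-m/C})$. Also, both $\sum_jN_j\varepsilon_j/n$ and $\sum_j|N_j/n-p_j|$ are $O_p(m^{-1/2})$. Uniformly over the neighborhood and over choices of maximizers, we obtain
$$\Gamma_t(\lambda)=\Gamma_t(\pi)-\bigl\{W(t)+o_p(1)+O(|\lambda-\pi|)\bigr\}(\lambda-\pi)+o_p(r_n).\tag{8}$$

*Step 4 (the fitted multiplier).* Comparing the objective (6) at two multipliers gives
$$\{\Gamma_1(\lambda)-\Gamma_1(\lambda')\}^\top(\lambda-\lambda')\le0.$$
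Fix a small $\eta>0$. If $|\hat\lambda-\pi|>\eta$, take $\lambda'$ on the segment from $\pi$ to $\hat\lambda$, at distance $\eta$ from $\pi$. Then $\{\mathbf 1-\Gamma_1(\lambda')\}^\top(\lambda'-\pi)\le0$. By (7) and (8), however, this quantity equals
$$(\lambda'-\pi)^\top W(1)(\lambda'-\pi)+O(\eta^3)+o_p(1),$$
and $W(1)$ is positive definite. Therefore $\hat\lambda\to\pi$ in probability.

Equation (8) at $t=1$ now gives $\hat\lambda-\pi=W(1)^{-1}\{\Gamma_1(\pi)-\mathbf 1\}+o_p(r_n)$. It follows that
$$\hat F(t_K)=\Gamma_t(\pi)-A(t)\{\Gamma_1(\pi)-\mathbf 1\}+o_p(r_n).$$
Since $V\pi=f$, we have $W(t)\pi=F(t)$ and hence $A(t)\mathbf 1=F(t)$. Substituting (7) proves (5).

*Step 5 (efficiency).* A bounded perturbation $\dot f$ with $\int_0^1\dot f=0$ has score $\phi^\top\dot f(Y)/\phi^\top f(Y)$. Since $V(y)^{-1}=\mathbb E[\phi\phi^\top/\phi^\top f(y)]$, the covariance of this score with $\psi_t$ is $\int_0^t\dot f$, the derivative of $F(t)$. Each coordinate of $\psi_t$ is itself such a score, because $W(t)-A(t)W(1)=0$. The same identity gives $\mathbb E[\psi_t\mid\phi]=0$, so $\psi_t$ is orthogonal to the scores for $P$. It is therefore the efficient influence function. The limit law follows as in Claim 3. $\square$

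## Sharpness of the Threshold

### The *Identical Tracts* Scenario

Suppose all tracts share $P$ and $\beta\in(0,1)^k$. Then $B_n=b_g$ depends on neither $n$ nor $g$, and we write it as $B$. By (ID), $\phi$ takes at least $k$ values.

**Claim 5.**

(a) If $\phi$ takes exactly $k$ values, then $B=0$ for every $\beta$. Otherwise $B\ne0$ for almost every $\beta$, and also at every $\beta=\beta_0\mathbf 1$ with $\beta_0\ne1/2$.

(b) Let $k=2$, let $\phi_1$ be uniform on $\{0.2,0.6,0.7\}$, and let $\beta=\beta_0\mathbf 1$. Then $B_1\ne B_2$ for all but at most three values of $\beta_0$.

In (b) there is no disparity, and the pooled MLE and the Weighting estimator are both asymptotically centered at the truth. The tract MLE lies between them, yet it acquires a spurious gap of order $m^{-2}$.

**Proof.**

*Step 1 (exactly $k$ values).* Let the values have probabilities $p_1,\dots,p_k$. After a rotation, when $\phi$ takes its $j$th value, $x$ is the $j$th basis vector times $e/\sqrt{p_j}$. Here $e$ is the standardized Bernoulli residual. Since $e^2-1$ is a multiple of $e$ at each value of $\phi$, the residual $Q$ is a function of $\phi$ alone. Hence $\mathbb E[Q^2x]=0$.

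*Step 2 (parity).* Let $\beta=\beta_0\mathbf 1$, and put
$$\sigma^2=\beta_0(1-\beta_0),\qquad e=(Y-\beta_0)/\sigma,\qquad\gamma=(1-2\beta_0)/\sigma.$$
Then $e$ is independent of $\phi$, and $e^2=1+\gamma e$. Choose a linear transform $z$ of $\phi$ with $z_1=1$ and $\mathbb Ezz^\top=I$. Writing $\phi^\top\theta=\beta_0+\sigma z^\top\delta$ gives $x=ez$ and $\pi^\top\theta=\beta_0+\sigma\delta_1$.

Let $X=zz^\top-I$, and let $U$ be the residual from regressing $zz^\top$ on $z$. Then $Q=X+\gamma eU$, so
$$\mathbb E[Q^2x]=\gamma\,\mathbb E[(XU+UX+\gamma^2U^2)z].\tag{9}$$
The first row and column of $U$ vanish. The first coordinate of (9) is therefore $\gamma\mathbb E[z^\top Uz]$, which equals $\gamma\mathbb E\|U\|_F^2$ by orthogonality of the residual. Thus
$$\pi^\top B=(2\beta_0-1)\,\mathbb E\|U\|_F^2.$$

If $U=0$, the $k$-dimensional span of the coordinates of $\phi$ is closed under multiplication. It then contains every polynomial in $\phi$, which forces $\phi$ to take only $k$ values. Since $B$ is real-analytic in $\beta$, part (a) follows.

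*Step 3 (two races).* Write $z=(1,\zeta)^\top$, where $\zeta$ is the standardized $\phi_1$, and put $q=\zeta^2-\zeta\,\mathbb E\zeta^3-1$. Then $U=\operatorname{diag}(0,q)$, and (9) gives
$$B_1-B_2=\frac{2\beta_0-1}{\operatorname{sd}(\phi_1)}\bigl(2\mathbb E[q\zeta^3]+\gamma^2\mathbb E[q^2\zeta]\bigr).$$
Appendix B verifies that $\mathbb E[q^2\zeta]\ne0$ for the stated law. As $\beta_0$ varies, $\gamma^2$ takes each value at most twice. This proves (b). $\square$

### The *Distinct Price Distributions* Scenario

**Claim 6.** In the price model under (INT):

(a) If $f_1,\dots,f_k$ are linearly independent, then $B(t)=0$ for all $t$ if and only if $b(u(y))=0$ for almost every $y$.

(b) For $k=2$, the function $b$ vanishes identically if and only if $\phi_1$ takes at most two values other than $\pi_1$. Otherwise its zeros are isolated.

(c) For every $k\ge2$ and $N>k$, we have $b(\mathbf 1)\ne0$ for Lebesgue-almost every law $P$ with $N$ support points.

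The proof is in Appendix B. For a law as in (c), $b$ is nonzero near $\mathbf 1$. By (a), the threshold $n^{3/4}$ is then attained at some $t$ by all linearly independent densities whose ratios are uniformly close enough to one.

### The *(INT) Violation* Scenario

Let all tracts share a law $P$ with $\phi_1\le1-c$. Fix $a>0$. Let $\beta_{g1}=1-\xi_g$, where the $\xi_g$ are i.i.d. with $\mathbb P(\xi\le v)=(2v)^a$ on $[0,1/2]$. Hold the other rates fixed in $(0,1)$. The target and the quantities in Claim 3 are defined from the realized rates.

**Claim 7.** In this scenario there is a constant $\kappa>0$ such that, as $m\to\infty$,
$$\hat\beta_1-\beta_1=\bar\psi_1+B_{n1}m^{-2}-\{\kappa+o_p(1)\}m^{-(1+a)/2}+o_p(n^{-1/2}+m^{-2}).$$
For $a<3$, the centered normal limit for $\hat\beta_1$ holds if and only if $K=o(n^{a/(1+a)})$. For $a\ge3$, the condition $K=o(n^{3/4})$ remains sufficient.

The proof is in Appendix C. The additional bias comes from truncating tract estimates at one. A uniform distribution of rates, $a=1$, gives the familiar threshold $n^{1/2}$.

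## Conclusion

Weighting and a rescaled-prior version of MAP are what the surrogate MLE becomes when each applicant has a separate cell. Under calibration, exogeneity, full rank and interior parameters, the move toward these heuristics is asymptotically negligible for $K=o(n^{3/4})$, and in general no further. For the 54,248 applications studied in [FLS25], $n^{1/2}$ is about 230 and $n^{3/4}$ is about 3,550. For prices with densities bounded above and below, binning within this range with $K\to\infty$ gives estimates that are both efficient and proper distributions.

These results are asymptotic, and the two numbers above are only scales. The constants deteriorate when a race is nearly absent from a tract, so segregated tracts may require very large $m$. We have not treated unequal tract sizes, partial pooling, or price densities that approach zero. For three or more races we have not classified the exceptional proxies in the price model.

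## Appendix A. Derivation of the Moments in Claim 2

Every term is multilinear in centered sample means, so three rules suffice.

- With two factors, the expectation is $m^{-1}$ times the one-observation moment.
- With three factors, it is $m^{-2}$ times the one-observation moment.
- With four factors, it is $m^{-2}$ times the sum over the three pairings, plus $O(m^{-3})$. The two pairs are evaluated at independent observations.

Any pairing of $\bar x$ with $\bar Q$ or with $\bar h$ vanishes. In particular, $\mathbb E\delta_2=0$.

Write $\mathbf q=\mathbb E[Q^2x]$ and $\mathbf r=\mathbb E[|x|^2Qx]$. Exchanging the order of the two expectations gives $\mathbb E[H_2[x,x]x]=\mathbb E[Q\,T(x)x]$. Therefore
$$m^2\mathbb E\delta_3=\mathbf q+\mathbb E[Q\{xx^\top-T(x)\}x]=\mathbf q+\mathbb E[Q(Q+I)x]=2\mathbf q.$$

The terms of $m^2\mathbb E\delta_4$ are as follows.

| Term | Surviving pairings | Value |
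|---|---|---|
| $-\bar Q^3\bar x$ and $\bar QH_2[\bar x,\bar x]\bar x$ | None | $0$ |
| $-\bar Q\tilde H_1[\bar x]\bar x$ | $\bar Q$ with $\tilde H_1$ | $-\mathbf q$ |
| $-\tilde H_1[\bar Q\bar x]\bar x$ | $\bar Q$ with $\tilde H_1$ | $-\mathbf q$ |
| $-\tilde H_1[\bar x]\bar Q\bar x$ | $\bar Q$ with $\tilde H_1$ | $-\mathbf q$ |
| $2H_2[\bar x,\bar Q\bar x]\bar x$ and $H_2[\bar x,\bar x]\bar Q\bar x$ | None | $0$ |
| $-\tilde H_2[\bar x,\bar x]\bar x$ | All three | $-3\mathbf r$ |
| $H_3[\bar x,\bar x,\bar x]\bar x$ | All three | $3\mathbf r$ |

Their total is $-3\mathbf q$.

Finally, $\mathbb E[\bar h\bar x]=0$ and $\mathbb E[\bar h\delta_2]=-m^{-2}\mathbb E[hQx]$. In $\mathbb E[\bar h\delta_3]$ the only surviving pairing joins $\bar h$ to $\tilde H_1$. It contributes $m^{-2}\mathbb E[hQx]$, so the two terms cancel.

## Appendix B. Proof of Claim 6

*Step 1 (part (a)).* If $b(u(y))=0$ almost everywhere, then $D\equiv0$ and $B\equiv0$. Conversely, suppose $B\equiv0$, and put $\nu=W(1)^{-1}D(1)$. Differentiating gives $b(u(y))/p(y)=V(y)\nu$ almost everywhere. Multiplying by $\pi^\top$ gives $0=f(y)^\top\nu$. Linear independence forces $\nu=0$, so $b(u(y))=0$ almost everywhere.

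*Step 2 (a formula for two races).* Write $u=\mathbf 1+v(\pi_2,-\pi_1)^\top$ and $\chi=\phi_1-\pi_1$, so that $\phi^\top u=1+v\chi$. Put
$$M_j(v)=\mathbb E\frac{\chi^j}{(1+v\chi)^{j-1}},\qquad\Omega(v)=\frac1{M_2(v)}.$$
We may take $L=(\pi_2,-\pi_1)^\top/\sqrt{M_2}$, and then $\mathbb E_ux^j=M_j/M_2^{j/2}$. In one dimension,
$$\mathbb E[Q^2x]=\mathbb Ex^5-2\,\mathbb Ex^3\,\mathbb Ex^4+(\mathbb Ex^3)^3.$$
Using $M_j'=-(j-1)M_{j+1}$, we obtain
$$b(u)=-\frac{M_5M_2^2-2M_2M_3M_4+M_3^3}{M_2^5}\binom{\pi_2}{-\pi_1}=-\frac{\Omega\,\Omega'''}6\binom{\pi_2}{-\pi_1}.\tag{10}$$

*Step 3 (part (b)).* By (10), $b\equiv0$ exactly when $\Omega(v)=o_0+o_1v+o_2v^2$ for some constants, where necessarily $o_0>0$. Suppose this holds, and put $\ell(\chi)=o_0\chi^2-o_1\chi+o_2$. Comparing coefficients of $v^j$ in $\Omega M_2=1$ gives $\mathbb E[\chi^j\ell(\chi)]=0$ for all $j\ge2$. Hence $\mathbb E[\chi^2\ell(\chi)^2]=0$, and $\chi$ has at most two nonzero values.

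Conversely, suppose $\chi$ has at most two nonzero values. By (ID) and $\mathbb E\chi=0$ it has exactly two, say $\chi_1$ and $\chi_2$. Then $\Omega=(1+v\chi_1)(1+v\chi_2)/\mathbb E\chi^2$, which is quadratic. When $b\not\equiv0$, its zeros are isolated by analyticity.

*Step 4 (an example).* Let $\phi_1$ be uniform on $\{0.2,0.6,0.7\}$. Then $10\chi$ is uniform on $\{-3,1,2\}$, and its second through fifth moments are $14/3$, $-6$, $98/3$ and $-70$. At $v=0$ the numerator of the first fraction in (10) is $(800/9)\cdot10^{-9}$. Thus $b(\mathbf 1)\ne0$. Equivalently, $\mathbb E[q^2\zeta]\ne0$ in the notation of Claim 5.

*Step 5 (part (c)).* The matrix $L$ enters $b$ only through $LL^\top$. By (4), $b(\mathbf 1)$ is a rational function of the support points and their probabilities. It therefore suffices to find one nonzero value, allowing repeated points.

On an event $\mathcal E$ of positive probability, use the law of Step 4 for races 1 and 2. Otherwise let $\phi$ reveal one of the remaining races exactly, each with positive probability. This law has $k+1$ support points and full rank. Take the first coordinate of $x$ to be $1_{\mathcal E}\zeta/\sqrt{\mathbb P(\mathcal E)}$. Take the others to be functions of which of the $k-1$ cases occurred. Then only the $(1,1)$ entry of $Q$ is nonzero, and it equals $1_{\mathcal E}q/\mathbb P(\mathcal E)$. The first coordinate of $\mathbb E[Q^2x]$ is $\mathbb P(\mathcal E)^{-3/2}\mathbb E[q^2\zeta]\ne0$. $\square$

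## Appendix C. Proof of Claim 7

*Step 1 (removing the constraint).* Since $\phi_1\le1-c$, the probabilities $\phi^\top\beta_g$ are bounded away from zero and one. The likelihood therefore extends to a ball of small fixed radius about $\beta_g$. We choose the radius so that the only constraint of $[0,1]^k$ that can bind in this ball is $\theta_1\le1$. Let $\tilde\beta_g$ maximize the likelihood over the whole ball. Claim 2 applies uniformly in $\xi_g$, so (3) holds for the estimator built from the $\tilde\beta_g$.

*Step 2 (truncation).* On the event $\varepsilon\le\varepsilon_0$ of Claim 2, the log-likelihood ratio is strictly concave and is negative outside the ball. Since $\beta_g$ is feasible, $\hat\beta_g$ also lies in the ball. It follows that
$$\hat\beta_{g1}=\tilde\beta_{g1}-\Lambda_g,\qquad\Lambda_g=(\tilde\beta_{g1}-1)_+.$$
The tracts outside this event contribute $O_p(e^{-m/C})$ to the average.

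*Step 3 (size of the truncation).* Let $\tau^2$ be the $(1,1)$ entry of $\mathcal I_g^{-1}$ at $\xi_g=0$, and let $\mathcal N$ be standard normal. Fix $v>0$. By Claim 2(i) and the central limit theorem,
$$\mathbb E\bigl[\sqrt m\,\Lambda_g\mid\xi_g=v/\sqrt m\bigr]\to\mathbb E(\tau\mathcal N-v)_+.$$
Claim 2(i) also bounds the conditional second moment of $\sqrt m\,\Lambda_g$ by $Ce^{-v^2/C}$. The density of $\sqrt m\,\xi_g$ is $2^am^{-a/2}av^{a-1}$ on $[0,\sqrt m/2]$. Dominated convergence gives
$$m^{(1+a)/2}\,\mathbb E\Lambda_g\to\kappa:=\frac{2^a\tau^{1+a}\,\mathbb E\mathcal N_+^{1+a}}{1+a}>0,\qquad\mathbb E\Lambda_g^2=O(m^{-1-a/2}).$$

*Step 4 (aggregation).* The Cauchy–Schwarz inequality, applied conditionally on $\xi_g$, gives $\mathbb E[(\bar\phi_{g1}-\pi_1)\Lambda_g]=O(m^{-1-a/2})$. Hence $K^{-1}\sum_g\bar\phi_{g1}\Lambda_g$ has mean $\{\pi_1\kappa+o(1)\}m^{-(1+a)/2}$ and variance $o(1/n)$. Dividing by $\bar\phi_1$ and subtracting from the expansion of Step 1 proves the formula. The thresholds follow because $\sqrt n\,m^{-(1+a)/2}\to0$ exactly when $K=o(n^{a/(1+a)})$. $\square$
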